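\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The Regret--Violation Frontier of Hierarchical Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical constrained bandit, an agent chooses among $N$ composite actions over $H$ levels, and each level carries an unknown linear constraint. We determine, up to logarithmic factors, how much the agent must violate the constraints in order to keep its regret below a budget $B$, when the $d$-dimensional contexts may depend on the past. Regret and violation are both counted without cancellation between rounds. For horizons $T\ge d^2$, and budgets ranging from the unconstrained minimax regret to a constant fraction of $T$, the least possible violation is of order
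\[
\sqrt{dT}\,\min\{H\kappa T/B,\ d^2\}^{1/4},\qquad \kappa\approx\min\{N,\ d\log N\}.
\]
In particular, sublinear regret forces violation $\Omega(d\sqrt T)$ even with two actions, one constraint, known rewards and a known safe action. In that two-action problem, the minimax value of the larger of regret and violation is $\min\{T^{4/5},d^{2/5}T^{3/5},d\sqrt T\}$ at every horizon. The upper bound comes from a new algorithm in which cost forecasters underwrite the actions that an optimistic learner may play. The lower bound comes from an environment that occasionally hides a feasible action along the agent's own estimation error.
\end{abstract}

\section{Introduction}

Many sequential decisions are made in stages, with a separate limit on the cost of each stage. Baheri \cite{baheri} proposed hierarchical constrained bandits (HCB) as a model of such decisions, together with the algorithm HC-UCB. This algorithm maximizes an upper confidence bound on the reward among the actions whose lower confidence bounds on the costs meet the thresholds. The goal was regret of order $\sqrt{dT}$, the familiar rate for finitely many actions, with the constraints respected at every level. The standard analysis of such an algorithm gives only $\widetilde O(d\sqrt T)$, for the regret and for the cumulative violation. Three features make it unclear whether any algorithm can do better.

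\begin{enumerate}
\item \textbf{Discontinuous feasibility:} A small error in a reward estimate costs a small amount of regret. A small error in a cost estimate can exclude the best action and cost a constant.
\item \textbf{Many constraints:} The depth enters the confidence radius only logarithmically. It may matter much more to an algorithm that aims below $d\sqrt T$.
\item \textbf{History-dependent action spaces:} When the available actions react to the past, they can be correlated with the estimation errors. The usual route to $\sqrt{dT}$ then fails.
\end{enumerate}
This paper finds the optimal trade-off between regret and violation when all three are present.

\head{Related Work.} Linear bandits with round-wise constraints have been studied by pessimistic methods, which need a known safe action and the ability to move continuously towards it \cite{amani,pacchiano}, and by doubly optimistic methods \cite{agrawal,gangrade}. HC-UCB is of the second kind. We use the performance measures of Gangrade, Chen and Saligrama \cite{gangrade}, which go back to \cite{efroni}. They bound both measures by $\widetilde O(d\sqrt T)$ and show that their maximum is $\Omega(\sqrt T)$ even on well-separated instances. A lower bound of order $d\sqrt T$ on the regret appears in \cite{pacchiano} for rich action sets, where the unconstrained problem is already that hard. Constraints that need only hold in aggregate pose a different problem; see \cite{sarkar} for adversarial contexts.

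Without constraints, contexts fixed in advance allow regret $\widetilde O(\sqrt{dT\log N})$ \cite{chu,li}. For history-dependent contexts, Foster and Rakhlin \cite{foster}, building on Abe and Long \cite{abe}, obtained $\widetilde O(\sqrt{NdT})$ and asked whether a worse dependence on $N$ is necessary. The closest work to ours is that of Jin \cite{jin}, who answered this question. In the notation of Section 2, the unconstrained rate for long horizons is $\sqrt{dT}\min\{\kappa,d^2\}^{1/4}$ up to logarithms, which is $\sqrt{dT}$ for two actions. The fourth root and the quantity $\kappa$ are therefore due to Jin. Our Theorem~\ref{thm:reward} gives an unconstrained bound of this order to keep the paper self-contained, and we claim no novelty for it or for its two lemmas.

We also use several older ideas. These are experts that guess the mistakes of an online learner \cite{bendavid}, exponential weights with linear estimators \cite{auer,dani}, the simultaneous eating procedure \cite{bogomolnaia}, and soft covering \cite{han}. Comparing two models only where they clearly disagree is in the spirit of \cite{amortila}. Paying a premium to optimistic models is in the spirit of \cite{zhang}. The asymmetry between wrongly accepting and wrongly rejecting an action is familiar from apple tasting \cite{helmbold}.

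\head{Our Contributions.}
\begin{enumerate}
\item We introduce \emph{underwriting}, a procedure that adds unknown constraints to any learner for changing action sets. It excludes a feasible action in only an $O(q)$ fraction of the rounds, for a chosen $q$, and has violation $\widetilde O(\sqrt{dT}(H\kappa/q)^{1/4})$. It needs no safe action, Slater condition or gap (Theorems~\ref{thm:cost} and~\ref{thm:upper}).
\item We prove a matching lower bound for all algorithms (Theorem~\ref{thm:lower}). It shows that the $d\sqrt T$ violation of HC-UCB is optimal among no-regret algorithms, already for two actions. It also shows that below this level the number of constraints enters polynomially.
\item We deduce the regret--violation frontier and the minimax rate in terms of the dimension, depth, branching factor and horizon, up to logarithmic factors (Theorem~\ref{thm:frontier}).
\end{enumerate}

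\head{Paper Organization.} Section 2 gives the model and the algorithm. Section 3 proves the upper bounds, then the lower bound, and then combines them. Section 4 discusses the scope of the results.

\section{Methodology}

\head{Problem Formulation.} A composite action is an element $a$ of $\A=\A_1\times\dots\times\A_H$. Let $N_h=|\A_1|\cdots|\A_h|$ and $N=N_H\ge2$. The unknown parameters $\theta^{(0)},\dots,\theta^{(H)}$ lie in the unit ball of $\Real^d$, and the thresholds $\tau_1,\dots,\tau_H\in[-1,1]$ are known. In round $t=1,\dots,T$ the agent sees a context $x_t=(x_t(a))_{a\in\A}$ with $\|x_t(a)\|\le1$. The mean reward and mean costs are
\[
r_t(a)=\ip{x_t(a)}{\theta^{(0)}},\qquad c_t^{(h)}(a)=\ip{x_t(a)}{\theta^{(h)}},
\]
and $c_t^{(h)}(a)$ depends on $a$ only through its prefix $a^{(1:h)}$. This is the model of \cite{baheri}, with the dependence of the features on the action written out. Unavailable actions can be represented by repeating features.

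The agent plays $a_t$ and observes $y_t^{(h)}=\ip{x_t(a_t)}{\theta^{(h)}}+\xi_t^{(h)}$ for $0\le h\le H$. Each noise term is $1$-sub-Gaussian given everything up to and including the choice of $a_t$. As in \cite{abbasi,jin}, the context may be any randomized function of the parameters and of the past contexts, actions and observations. An \emph{instance} consists of the parameters, thresholds, noise laws and context rule.

The \emph{excess} of an action is $v_t(a)=\max_{1\le h\le H}(c_t^{(h)}(a)-\tau_h)$, and the action is \emph{feasible} if $v_t(a)\le0$. We assume that a feasible action always exists, and write $a_t^*$ for a best one. Define
\[
\Reg=\E\sum_{t=1}^T\big(r_t(a_t^*)-r_t(a_t)\big)_+,\qquad \Viol=\E\sum_{t=1}^T v_t(a_t)_+ .
\]
Because of the positive parts, slack in one round cannot pay for a violation in another, and reward gained by a violation cannot pay for regret. The \emph{frontier} $\mathcal V(B)$ is the infimum of the worst-case $\Viol$ over all algorithms with $\Reg\le B$ on every instance.

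We use the notation
\begin{gather*}
\bar d=\min\{d,\sqrt T\},\qquad \Psi(x)=\sqrt{\bar dT}\,\min\{x,\bar d^{\,2}\}^{1/4},\qquad L=\log(4dHT),\\
\kappa(n)=\min\{n,d\}\max\Big\{1,\frac{\log n}{\log 2d}\Big\},\qquad \kappa=\kappa(N).
\end{gather*}
Logarithmic factors are powers of $L$. They never hide $\log N$, which can be linear in $H$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\medskip
Our algorithm, Underwritten UCB (U-UCB), has one parameter $q\in(0,1]$. Put
\begin{gather*}
R=\min\{N,d\},\qquad D=\bar d\,\big(1+2\log(1+T)\big),\qquad \ell=\log\big(2NH(T+1)\big),\\
\rho_0=\kappa^{1/4},\qquad \Lambda_0=1+\frac{D\ell}{\rho_0^2},\qquad \eta_0=\sqrt{\frac{\Lambda_0}{RT}},\\
\rho=\Big(\frac{H\kappa}{q}\Big)^{1/4},\qquad \Lambda=1+\frac{HD\ell}{\rho^2},\qquad \eta=\sqrt{\frac{\Lambda}{qRT}},\qquad \alpha=\frac{\Lambda}{qT}.
\end{gather*}
We describe it for $\eta_0\le1$ and $\alpha\le1/4$. The proof of Theorem~\ref{thm:upper} treats the other cases. Ties are broken by fixed rules. Each round has four steps.

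\head{1. Parameter Estimation:} Let $X_t=x_t(a_t)$, $V_t=\bar dI+\sum_{s<t}X_sX_s^\top$ and $w_t(a)=\|x_t(a)\|_{V_t^{-1}}$. A \emph{forecaster} with index set $\mathcal J$ and radius $\varrho$ holds vectors $(\vartheta^{(h)})_{h\in\mathcal J}$, initially zero. On seeing $x_t$ it applies a finite list of \emph{corrections}. The correction $(h,a,\pm)$ is
\[
\vartheta^{(h)}\leftarrow\vartheta^{(h)}\pm\varrho\,V_t^{-1}x_t(a)/w_t(a),
\]
and does nothing if $x_t(a)=0$. At the end of the round the forecaster makes the least squares update
\[
\vartheta^{(h)}\leftarrow\vartheta^{(h)}+V_{t+1}^{-1}X_t\big(y_t^{(h)}-\ip{X_t}{\vartheta^{(h)}}\big).
\]
A \emph{pool} starts with one forecaster of weight one. At the start of each round, every forecaster is replaced by one child for each finite list of corrections. A list of length $j$ receives the fraction $\frac{T}{T+1}(2N|\mathcal J|(T+1))^{-j}$ of the parent's weight, and these fractions sum to one. U-UCB keeps a \emph{reward pool} with $\mathcal J=\{0\}$ and radius $\rho_0$, and a \emph{cost pool} with $\mathcal J=\{1,\dots,H\}$ and radius $\rho$.

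\head{2. Optimistic Proposals:} Given a nonempty set $F\subseteq\A$, the reward forecaster $f$ proposes
\[
a_f(F)\in\arg\max_{a\in F}\ \big\{\ip{x_t(a)}{\vartheta_f^{(0)}}+\rho_0w_t(a)\big\}.
\]
Let $p_F$ be the law of $a_f(F)$ when $f$ is drawn according to the weights.

\head{3. Underwriting and Action Selection:} The cost forecaster $e$ has weight $W(e)$ and predicts the excess
\[
\hat v_e(a)=\max_{1\le h\le H}\big(\ip{x_t(a)}{\vartheta_e^{(h)}}-\tau_h\big).
\]
Let $h(e,a)$ attain the maximum. The \emph{type} of $e$ is the set $S_e=\{a:\hat v_e(a)\le\rho w_t(a)\}$, replaced by a fixed singleton if it is empty. Each type $S$ receives the capacity $W(S)/q$, where $W(S)$ is the total weight of the forecasters of that type. A type is \emph{open} while its remaining capacity is positive.

Run a clock from $0$ to $1$. Let $F$ be the union of the open types, and assign each $a\in F$ to an open type containing it. Each action $a$ drains the capacity of its assigned type at rate $p_F(a)$. Whenever a type closes, recompute $F$ and the assignment. The total capacity is $1/q\ge1$ and the total rate is one, so some type is open at every time before $1$. There are at most $2^N$ recomputations.

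Let $F_t$ be the value of $F$ at a uniformly random clock time, and play $a_t\sim p_{F_t}$. Write $p_t$ for the law of $a_t$ before $F_t$ is drawn. Define $\nu_e(a)$ as the fraction of the capacity of $S_e$ drained by $a$, and let $|\nu_e|=\sum_a\nu_e(a)$. Action $a$ drains $p_t(a)$ in total, so
\begin{equation}\label{eq:load}
\sum_eW(e)\nu_e(a)=q\,p_t(a),\qquad |\nu_e|\le1,\qquad \nu_e(a)=0\ \text{ for }a\notin S_e .
\end{equation}
A type that is not fully drained stays open throughout, so
\begin{equation}\label{eq:open}
|\nu_e|<1\quad\Longrightarrow\quad S_e\subseteq F_t .
\end{equation}

\head{4. Weight Updates:} For a distribution $p$ on $\A$, let $\Sigma_p=\sum_ap(a)x_t(a)x_t(a)^\top$, with pseudoinverse $\Sigma_p^+$. For $a$ in the support of $p$ and $\gamma>0$, define
\[
\lambda_p(a)=x_t(a)^\top\Sigma_p^+x_t(a),\qquad Z^{(h)}_{p,\gamma}(a)=x_t(a)^\top\Sigma_p^+X_t\,y_t^{(h)}\ \text{ clipped to }[-1/\gamma,1/\gamma].
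\]
For the reward pool take $p=p_{F_t}$ and set
\[
b_0(a)=\min\{2\rho_0w_t(a)+\eta_0\lambda_p(a),\ 2/\eta_0\},\qquad g(a)=Z^{(0)}_{p,\eta_0}(a)+b_0(a).
\]
Multiply the weight of $f$ by $\exp(\eta_0g(a_f(F_t))/3)$ and normalize.

For the cost pool take $p=p_t$ and set $b(a)=2\rho w_t(a)+\eta(\lambda_p(a)+1)$. We say that $e$ \emph{disputes} an action $a$ in the support of $p$ if $b(a)\le1$ and $\hat v_e(a)\ge2b(a)$. In that case put
\[
Y_e(a)=Z_{p,\eta}^{(h(e,a))}(a)-\tau_{h(e,a)}-b(a),
\]
and otherwise put $Y_e(a)=0$. Multiply $W(e)$ by
\begin{equation}\label{eq:update}
1+\underbrace{\alpha(|\nu_e|-q)}_{U_1(e)}
+\underbrace{\frac{\eta}{24}\sum_aq\,p(a)Y_e(a)}_{U_2(e)}
-\underbrace{\frac{\eta}{24}\sum_{a,e'}\nu_e(a)W(e')Y_{e'}(a)}_{U_3(e)} .
\end{equation}
Here $U_1$ is a premium for underwriting, $U_2$ is what $e$ wins by disputing actions that others underwrite, and $U_3$ is what it pays when its own actions are disputed.

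By \eqref{eq:load}, $\sum_eW(e)U_1(e)=0$ and $\sum_eW(e)U_2(e)=\sum_eW(e)U_3(e)$, so the weights still sum to one. Since $\eta=\sqrt{\alpha/R}\le1/2$, we have $|Y_e(a)|\le1/\eta+2\le3/\eta$. Hence $|U_1|\le1/4$ and $|U_2|,|U_3|\le1/8$, and the factor \eqref{eq:update} lies in $[1/2,3/2]$.

\section{Theoretical Results}

We begin with two lemmas and then bound the regret and the violation of U-UCB. The lower bound and the frontier follow. We repeatedly use
\begin{equation}\label{eq:ell}
\bar d+\sum_{t=1}^Tw_t(a_t)^2\le D,\qquad \sum_{t=1}^Tw_t(a_t)\le\sqrt{DT}.
\end{equation}
If $\bar d=\sqrt T$, the first inequality holds because $w_t^2\le1/\bar d$. If $\bar d=d$, it follows from $w_t^2\le2\log(1+w_t^2)$ and $\sum_t\log(1+w_t(a_t)^2)=\log\det(V_{T+1}/\bar d)\le d\log(1+T)$. The second inequality follows by Cauchy--Schwarz.

\begin{lemma}\label{lem:track}
Each pool contains a line of descent $*$, whose member in round $t$ is determined by the parameters, the past and $x_t$, such that
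\begin{equation}\label{eq:track}
|\ip{x_t(a)}{\theta^{(h)}-\vartheta_*^{(h)}}|\le\varrho\,w_t(a)\qquad\text{for all }t,\ a\in\A,\ h\in\mathcal J .
\end{equation}
Let $G_t$ be the change in the logarithm of its weight in Step 4 of round $t$. Then $\E\sum_tG_t\le1+|\mathcal J|D\ell/\varrho^2$.
\end{lemma}

\begin{proof}
As long as \eqref{eq:track} fails for some $(h,a)$, let $*$ apply the correction $(h,a,\pm)$ with the sign of the error. With $z=\theta^{(h)}-\vartheta_*^{(h)}$, this changes $\|z\|_{V_t}^2$ by
\[
-2\varrho\,|\ip{x_t(a)}{z}|/w_t(a)+\varrho^2\le-\varrho^2 .
\]
So the list is finite. For the least squares update, put $u=\ip{X_t}{z}$, $\xi=\xi_t^{(h)}$ and $\chi=X_t^\top V_{t+1}^{-1}X_t\le\min\{1,w_t(a_t)^2\}$. The new error $z'$ satisfies
\[
\|z'\|_{V_{t+1}}^2=\|z\|_{V_t}^2+u^2-2u(u+\xi)+\chi(u+\xi)^2 .
\]
Its conditional mean is at most $\|z\|_{V_t}^2+w_t(a_t)^2$. Initially $\|z\|_{V_1}^2\le\bar d$. By \eqref{eq:ell}, the expected total number of corrections is therefore at most $|\mathcal J|D/\varrho^2$.

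Branching lowers the log-weight of $*$ by $T\log(1+1/T)\le1$ in total, plus at most $\ell$ for each correction. The log-weight starts at zero and is never positive, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:est}
Condition on information available before $a_t$ is drawn, and let $p$ be the conditional law of $a_t$. Then $\sum_ap(a)\lambda_p(a)\le R$, and for $a$ in the support of $p$,
\[
\big|\E Z^{(h)}_{p,\gamma}(a)-\ip{x_t(a)}{\theta^{(h)}}\big|\le\gamma\lambda_p(a)/2,\qquad \E Z^{(h)}_{p,\gamma}(a)^2\le2\lambda_p(a).
\]
\end{lemma}

\begin{proof}
The sum equals the rank of $\Sigma_p$. Since $x_t(a)$ lies in the range of $\Sigma_p$, the unclipped estimate is unbiased. Its second moment is at most $2\lambda_p(a)$, because $\E[(y_t^{(h)})^2\mid a_t]\le2$. Clipping decreases the absolute value, and moves a number $u$ by $(|u|-1/\gamma)_+\le\gamma u^2/4$.
\end{proof}

\begin{theorem}\label{thm:reward}
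\textbf{(Regret on the Permitted Sets):} Suppose $\eta_0\le1$. Let $F_t$ be any nonempty sets, each chosen before $a_t\sim p_{F_t}$ is drawn. Then
\[
\E\sum_{t=1}^T\Big(\max_{a\in F_t}r_t(a)-r_t(a_t)\Big)\le8\sqrt{RT\Lambda_0}+5\rho_0\sqrt{DT}.
\]
\end{theorem}

\begin{proof}
Condition on the past, $x_t$ and $F_t$. Write $p=p_{F_t}$ and $r^\star=\max_{F_t}r_t$.

\head{Step 1: The forecaster $*$ is optimistic.} Let $a=a_*(F_t)$. By \eqref{eq:track}, $r_t(a)+2\rho_0w_t(a)\ge r^\star$. If the first term attains the minimum in $b_0(a)$, Lemma~\ref{lem:est} gives $\E g(a)\ge r^\star$. Otherwise $g(a)\ge1/\eta_0\ge1\ge r^\star$.

\head{Step 2: The normalizer.} We have $\eta_0g/3\le1$ and $g^2\le2Z^2+4b_0/\eta_0$. Since $e^u\le1+u+u^2$ for $u\le1$, Lemma~\ref{lem:est} gives
\begin{align*}
\frac3{\eta_0}\,\E\log\sum_ap(a)e^{\eta_0g(a)/3}
&\le\sum_ap(a)\Big(r_t(a)+\tfrac{11}6\eta_0\lambda_p(a)+\tfrac73b_0(a)\Big)\\
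&\le\E r_t(a_t)+5\eta_0R+5\rho_0\E w_t(a_t).
\end{align*}

\head{Step 3: Summation.} The two steps give $3\E G_t/\eta_0\ge r^\star-\E r_t(a_t)-5\eta_0R-5\rho_0\E w_t(a_t)$. By Lemma~\ref{lem:track} and \eqref{eq:ell}, the sum in the theorem is at most $3\Lambda_0/\eta_0+5\eta_0RT+5\rho_0\sqrt{DT}$. Substituting $\eta_0$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:cost}
\textbf{(Underwriting Guarantee):} Suppose $\alpha\le1/4$. In each round, let $F\mapsto p_F$ be any rule that is determined by the past and $x_t$ and assigns to each nonempty $F$ a distribution on $F$. Then the expected number of rounds in which $F_t$ omits a feasible action is at most $12qT$, and
\[
\Viol\le78\sqrt{RT\Lambda/q}+6\rho\sqrt{DT}.
\]
\end{theorem}

\begin{proof}
We show that the forecaster $*$ of the cost pool gains weight whenever a feasible action is omitted or the expected violation is large. Condition on the past and $x_t$, but not on $F_t$. Write $p=p_t$, $\lambda=\lambda_p$, $w=w_t$ and $U_i=U_i(*)$.

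By \eqref{eq:track}, every feasible action satisfies $\hat v_*(a)\le\rho w(a)$. Thus $S_*$ is not the default singleton, it contains all feasible actions, and
\begin{equation}\label{eq:approved}
v_t(a)\le2\rho w(a)\qquad\text{for }a\in S_* .
\end{equation}
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:split}
G_t\ge(U_1-3U_1^2)+(U_2-3U_2^2)+(-U_3-3U_3^2).
\end{equation}
If $e$ disputes $a$, then $|\tau_{h(e,a)}+b(a)|\le2$. Lemma~\ref{lem:est} gives $\E Y_e(a)^2\le4\lambda(a)+8$, that is,
\begin{equation}\label{eq:second}
\tfrac\eta8\,\E Y_e(a)^2\le\eta\big(\lambda(a)/2+1\big).
\end{equation}

\head{Step 1: The premium.} We have $(|\nu_*|-q)^2\le|\nu_*|+q$ and $\alpha\le1/4$. Therefore
\[
U_1-3U_1^2\ge\alpha|\nu_*|/4-2\alpha q .
\]

\head{Step 2: Underwriting costs $*$ nothing on average.} The numbers $\nu_*(a)W(e)$ sum to at most one. By Cauchy--Schwarz,
\[
\E[U_3+3U_3^2]\le\frac\eta{24}\sum_{a,e}\nu_*(a)W(e)\Big(\E Y_e(a)+\tfrac\eta8\E Y_e(a)^2\Big).
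\]
A term can be nonzero only if $a\in S_*$ and $e$ disputes $a$. By \eqref{eq:approved}, Lemma~\ref{lem:est} and \eqref{eq:second}, its bracket is then at most
\[
2\rho w(a)+\eta\lambda(a)/2-b(a)+\eta(\lambda(a)/2+1)=0 .
\]

\head{Step 3: Disputing earns $*$ the violation.} In the same way,
\[
\E[U_2-3U_2^2]\ge\frac{\eta q}{24}\sum_ap(a)\Big(\E Y_*(a)-\tfrac\eta8\E Y_*(a)^2\Big).
\]
Suppose $*$ disputes $a$, and let $h=h(*,a)$. By \eqref{eq:track}, $c_t^{(h)}(a)-\tau_h\ge\hat v_*(a)-\rho w(a)$. So the bracket is at least
\[
\hat v_*(a)-\rho w(a)-\eta\lambda(a)/2-b(a)-\eta(\lambda(a)/2+1)\ge\hat v_*(a)-2b(a).
\]
Hence $\E[U_2-3U_2^2]\ge\eta qQ_t/24$, where
\[
Q_t=\sum_ap(a)\,\one\{b(a)\le1\}\big(\hat v_*(a)-2b(a)\big)_+\ge0 .
\]
If $b(a)\le1$, we use $v_t(a)\le\hat v_*(a)+b(a)/2$. If $b(a)>1$, we use $v_t(a)\le2\le3b(a)$. Together with Lemma~\ref{lem:est}, these give
\begin{equation}\label{eq:viol}
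\E\,v_t(a_t)_+\le Q_t+3\sum_ap(a)b(a)\le Q_t+6\rho\,\E w(a_t)+6\eta R .
\end{equation}

\head{Step 4: Summation.} Insert Steps 1--3 in \eqref{eq:split} and apply Lemma~\ref{lem:track}:
\[
\frac\alpha4\,\E\sum_t|\nu_*|+\frac{\eta q}{24}\,\E\sum_tQ_t\le\Lambda+2\alpha qT=3\Lambda .
\]
Both sums are nonnegative. The first is therefore at most $12\Lambda/\alpha=12qT$ in expectation. By \eqref{eq:open}, a feasible action is omitted only when $|\nu_*|=1$, which proves the first claim. The second sum is at most $72\Lambda/(\eta q)$ in expectation. With \eqref{eq:viol} and \eqref{eq:ell}, we get $\Viol\le72\Lambda/(\eta q)+6\eta RT+6\rho\sqrt{DT}$, which is the second claim.
\end{proof}

\head{Implication.} Theorem~\ref{thm:cost} makes no assumption on how $p_F$ is chosen. Any learner that handles history-dependent action sets can be run under underwriting. Its regret guarantee increases by at most $24qT$, and the violation bound is the same for every such learner.

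\begin{theorem}\label{thm:upper}
\textbf{(Achievable Trade-off):} For every hierarchy, all $d$ and $T$, and every $q\in(0,1]$, there is an algorithm that satisfies, on every instance,
\[
\Reg\le24qT+CL\,\Psi(\kappa),\qquad \Viol\le CL\,\Psi(H\kappa/q).
\]
\end{theorem}

\begin{proof}
Since $a_t\in F_t$,
\begin{equation}\label{eq:decomp}
\big(r_t(a_t^*)-r_t(a_t)\big)_+\le\max_{F_t}r_t-r_t(a_t)+2\cdot\one\{a_t^*\notin F_t\}.
\end{equation}
We may therefore treat the choice of $F_t$ and the choice within $F_t$ separately.

\head{Step 1: The main regime.} Let $x=H\kappa/q$ and suppose $x<\bar d^{\,2}$. We have $R\le\kappa$, $R\ell\le2\kappa L$ and $D\le3\bar dL$. Hence
\[
R\Lambda/q\le x+2DL\sqrt x\le7L^2\bar d\sqrt x .
\]
So $\sqrt{RT\Lambda/q}$ and $\rho\sqrt{DT}$ are both at most $3L\Psi(x)$. If $\alpha\le1/4$, apply Theorem~\ref{thm:cost}. If $\alpha>1/4$, then $\sqrt{RT\Lambda/q}>T/2$, and the choice $F_t=\A$ suffices because $\Viol\le2T$.

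If $\kappa<\bar d^{\,2}$, the same computation bounds $\sqrt{RT\Lambda_0}$ and $\rho_0\sqrt{DT}$ by $3L\Psi(\kappa)$. If $\eta_0\le1$, apply Theorem~\ref{thm:reward}. If $\eta_0>1$, then $\sqrt{RT\Lambda_0}>T$, and any choice within $F_t$ suffices.

\head{Step 2: The saturated regime.} Let $\hat\theta_t^{(h)}$ be the ridge estimates with no corrections. By \cite[Theorem 2]{abbasi}, for each $h$, with probability at least $1-\delta$ and for all $t$,
\[
\|\hat\theta_t^{(h)}-\theta^{(h)}\|_{V_t}\le\sqrt{\bar d}+\sqrt{2\log(1/\delta)+\log\det(V_t/\bar d)} .
\]
Take $\delta=1/((H+1)T)$. By \eqref{eq:ell} the log-determinant is at most $D$, so the right side is at most $\beta=C\sqrt{\bar dL}$. Outside an event of probability $1/T$, all estimated means are then accurate to $\beta w_t(a)$.

If $x\ge\bar d^{\,2}$, let $F_t$ consist of the actions with $\ip{x_t(a)}{\hat\theta_t^{(h)}}-\beta w_t(a)\le\tau_h$ for all $h\ge1$, or let $F_t=\A$ if there are none. On the good event no feasible action is omitted and $v_t(a_t)\le2\beta w_t(a_t)$.

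If $\kappa\ge\bar d^{\,2}$, play a maximizer of $\ip{x_t(a)}{\hat\theta_t^{(0)}}+\beta w_t(a)$ over $F_t$. On the good event, $\max_{F_t}r_t-r_t(a_t)\le2\beta w_t(a_t)$.

In each case the expected total is at most $2\beta\sqrt{DT}+2\le CL\bar d\sqrt T$. This is the required bound, since $\Psi$ equals $\bar d\sqrt T$ in this regime. Combining the cases through \eqref{eq:decomp} proves the theorem.
\end{proof}

\head{Remarks:}

\noindent 1) With both substitutions of Step 2, the algorithm is HC-UCB, with the maximization taken over composite actions. Its regret and violation are $O(Ld\sqrt T)$, by the argument of \cite{gangrade}.

\noindent 2) The factor $H^{1/4}$ has a single source. Each of the $H$ cost vectors needs its own corrections in Lemma~\ref{lem:track}.

\begin{theorem}\label{thm:lower}
\textbf{(Minimax Lower Bound):} There are absolute constants $c,c_0>0$ such that, for every hierarchy, all $d$ and $T$, every level $h_0$ with $N_{h_0}\ge2$, and every $0<B\le c_0T$,
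\[
\mathcal V(B)\ge c\,\Psi\Big((H-h_0+1)\,\kappa(N_{h_0})\,\frac TB\Big).
\]
This holds even if the agent is told $\theta^{(0)}$ and an action that always satisfies every constraint with slack $3/16$.
\end{theorem}

\begin{proof}
The horizon will be cut into stages. In each stage a set of high-reward actions appears to violate one constraint by $\varepsilon$. In a small fraction of the stages, one of them is in fact feasible, and the agent cannot recognize these stages. It must then either lose constant reward in them or violate by about $\varepsilon$ in the others.

All noise terms are independent standard Gaussians. Features depend only on the prefix $a^{(1:h_0)}$, and $\theta^{(h)}=0$ for $1\le h<h_0$. The prefix condition of the model therefore holds, and we call the $N_{h_0}$ prefixes \emph{arms}.

\head{Step 1: Bounded dimension.} Give one arm the feature $e_1$ and the others the feature $0$. Let $\theta^{(0)}=e_1$ and let all thresholds be $1/2$. Let $\theta^{(H)}$ be either $\frac12e_1$ or $\frac12(1+T^{-1/2})e_1$, and let the other cost vectors be zero. The two laws of the interaction have Kullback--Leibler divergence at most $1/8$, hence total variation distance at most $1/4$.

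If $B\le T/2$, the first arm is played at least $T/2$ times in expectation in the first instance. It is then played at least $T/4$ times in the second, so $\mathcal V(B)\ge\sqrt T/8$. Since $\Psi\le d\sqrt T$, this proves the theorem for $d$ below any absolute constant. From now on $d$ is large.

\head{Step 2: Parameters.} Put $\delta=1/20$, $c_1=1/1280$, $q=80B/T$ and $k=\lfloor(d-1)/5\rfloor\ge d/6$. We use $M=\min\{H-h_0+1,\binom k2\}$ of the levels $h\ge h_0$, called \emph{live}, and $N'$ of the arms, called \emph{risky}. There are two cases:
\begin{itemize}
\item[(a)] If $N_{h_0}\le k^4$, let $N'=\min\{N_{h_0}-1,k\}$ and $\kappa'=N'$.
\item[(b)] Otherwise, let $N'=\min\{N_{h_0}-1,\lfloor e^{k/4000}\rfloor\}\ge k^4$ and $\kappa'=k\log N'$.
\end{itemize}
In both cases $\kappa'\ge c\min\{\kappa(N_{h_0}),d^2\}$, $\log N'\le k/4000$ and $\log(N'/\delta)\le4\sqrt{\kappa'}$. Define
\[
m=\Big\lceil\bar d\sqrt{\frac{q}{\delta M\kappa'}}\Big\rceil,\qquad
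\sigma^2=\frac{c_1\bar d^{\,2}}{kT},\qquad s^2=\frac{\sigma^2}{12m},\qquad
\varepsilon^2=\frac{s^2k}{64}=\frac{c_1\bar d^{\,2}}{768\,mT}.
\]
Then $\varepsilon^2\le c_1$, and in particular $\varepsilon\le1/16$. There will be $J=\lfloor T/n\rfloor$ stages of length $n=\min\{T,\lfloor c_1\kappa'/\varepsilon^2\rfloor\}\ge1$, so $nJ\ge T/2$. If $c_0$ is small enough, then $q\le\delta$ and
\begin{equation}\label{eq:params}
n\varepsilon^2\le c_1\kappa',\qquad \frac{qJ}{Mm}\le\delta,\qquad \frac{\varepsilon^2}{\sigma^2}\ge2\log\frac{N'}\delta .
\end{equation}
The first inequality is the definition of $n$. The second follows from $J\le\max\{1,\bar d^{\,2}/(m\kappa')\}$ and the choice of $m$. For the third, $\varepsilon^2/\sigma^2=k/(768m)$ and $k/m\ge\min\{k/2,\frac1{12}\sqrt{\delta\kappa'/q}\}$. Both terms of this minimum exceed $1536\log(N'/\delta)$ when $k$ is large and $q$ is small.

\head{Step 3: The prior and the features.} We work in $\Real\oplus\Real^k\oplus\Real^{4k}\subseteq\Real^d$. Give the live levels distinct tags $g_h\in\Real^k$ of the form $(e_i+e_j)/\sqrt2$ with $i<j$. Distinct tags have inner product at most $1/2$. Set all thresholds to $1/4-\varepsilon$, and set
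\[
\theta^{(0)}=(1,0,0),\qquad \theta^{(h)}=(0,\tfrac12g_h,\zeta_h)\quad\text{for live }h,
\]
where the $\zeta_h\sim\mathcal N(0,\sigma^2I_{4k})$ are independent. The other cost vectors are zero.

Let $\Omega$ be the event that $\|\zeta_h\|\le1/8$ for all live $h$. On $\Omega$ the parameters are admissible. We have $16k\sigma^2\le1/64$, and a chi-square variable with $4k$ degrees of freedom exceeds $16k$ with probability at most $e^{-2k}$. Hence $\Prob(\Omega^c)\le k^2e^{-2k}\le\delta$.

Each stage has an \emph{active} live level $h$ and vectors $u_1,\dots,u_{N'}\in\Real^{4k}$. Throughout the stage, risky arm $i$ has the feature
\[
(\tfrac12,\tfrac12g_h,z_i),\qquad z_i=-\frac{u_i}{2\|u_i\|}.
\]
Every other arm has feature $0$, and so do all arms after the last stage. These \emph{safe} arms have reward $0$ and slack at least $3/16$. A risky arm has reward $1/2$. On $\Omega$, its cost at an inactive level is at most $1/8+1/16$, which meets the threshold. At the active level its cost minus the threshold is
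\begin{equation}\label{eq:excess}
\varepsilon+\ip{z_i}{\zeta_h}.
\end{equation}

\head{Step 4: The context rule.} For each live level the environment keeps a pair $(\mu_h,\Sigma_h)$, initially $(0,\sigma^2I)$. After each round it updates every pair by Bayes' rule for the linear Gaussian observation $y_t^{(h)}$. This adds $z_iz_i^\top$ to $\Sigma_h^{-1}$ if risky arm $i$ was played, and changes nothing if a safe arm was played. At the start of a stage the environment proceeds as follows.
\begin{enumerate}
\item It draws the active level $h$ uniformly, and tosses a coin that shows $1$ with probability $q$.
\item It chooses a $k$-dimensional subspace $E\perp\mu_h$ whose orthogonal projection $P$ satisfies $\Sigma_h\succeq(\sigma^2/6)P$.
\item It draws $u_1,\dots,u_{N'}\sim\mathcal N(0,P)$ independently.
\item If the coin shows $1$ and level $h$ has been planted fewer than $m$ times, it \emph{plants}. That is, it draws a uniform index $I$ and redraws $u_I$ from the conditional law of $u$ given $\zeta_h$ in the model
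\begin{equation}\label{eq:model}
\zeta_h=\mu_h+su+\zeta',\qquad u\sim\mathcal N(0,P)\ \text{ and }\ \zeta'\sim\mathcal N(0,\Sigma_h-s^2P)\ \text{ independent}.
\end{equation}
It then replaces $(\mu_h,\Sigma_h)$ by $(\mu_h+su_I,\ \Sigma_h-s^2P)$.
\end{enumerate}

We check by induction that $E$ exists. Since $s^2P\preceq\Sigma_h/(2m)$, a planting multiplies $\operatorname{tr}\Sigma_h^{-1}$ by at most $(1-\frac1{2m})^{-1}$, and $m$ such factors have product at most $2$. A round adds at most $1/4$ to the trace. As $T\le4k/\sigma^2$,
\[
\operatorname{tr}\Sigma_h^{-1}\le2\,(4k/\sigma^2+T/4)\le12k/\sigma^2 .
\]
So at least $2k$ of the $4k$ eigenvalues of $\Sigma_h$ are at least $\sigma^2/6$. The span of their eigenvectors meets $\mu_h^\perp$ in dimension at least $k$, as required. Also $\Sigma_h\preceq\sigma^2I$ at all times.

For fixed parameters this is a valid context rule. Let the \emph{record} consist of the agent's random seed and all active levels, coins, indices, final vectors $u_i$, actions and observations so far. Given the record, the $\zeta_h$ are independent with laws $\mathcal N(\mu_h,\Sigma_h)$. Indeed, the only entries whose conditional law involves the $\zeta_h$ are the cost observations and the planted vectors. Each involves a single $\zeta_h$, and for each the stated update is Bayes' rule.

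\head{Step 5: Planting decides feasibility.} Fix a stage, and condition on the record before it and on the active level $h$. Write $\zeta=\zeta_h$, and let $(\mu,\Sigma)$ be its pair at the start of the stage. All $z_i$ are orthogonal to $\mu$.

Without planting, the $z_i$ are independent of $\zeta$. Given $z_i$, the variable $\ip{z_i}{\zeta}$ is a centered Gaussian with variance at most $\sigma^2/4$. By \eqref{eq:params} and \eqref{eq:excess}, all risky arms have excess at least $\varepsilon/2$, except with probability $N'e^{-\varepsilon^2/(2\sigma^2)}\le\delta$.

With planting, \eqref{eq:excess} for arm $I$ equals $\varepsilon-s\|u_I\|/2+\ip{z_I}{\zeta'}$. Since $s\sqrt k=8\varepsilon$, this is at most zero when $\|u_I\|\ge\sqrt k/2$ and $\ip{z_I}{\zeta'}\le\varepsilon$. The second condition fails with probability at most $e^{-2\varepsilon^2/\sigma^2}\le\delta^4$, and the first with probability tending to zero in $k$. So arm $I$ meets the active constraint except with probability $\delta$.

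\head{Step 6: Planting cannot be detected.} Keep the conditioning of Step 5. Condition also on the other $\zeta_{h'}$ and on the noise in all signals other than $h$, which are independent of $\zeta$. The agent's play in the stage is now a deterministic, nonanticipating function of $\mathbf u=(u_1,\dots,u_{N'})$ and the vector $y\in\Real^n$ of level-$h$ observations. We claim that the laws of $(\mathbf u,y)$ with and without planting are within $1/4$ in total variation.

Both laws can be generated in the same way. Draw $u_0,u_1,\dots,u_{N'}\sim\mathcal N(0,P)$ and $\zeta'$ as in \eqref{eq:model}, all independently, and put $\zeta=\mu+su_I+\zeta'$. With planting, $I$ is uniform on $\{1,\dots,N'\}$. Without planting, $I=0$. Let $z_{(t)}$ be the last block of the feature played in round $t$ of the stage, so $\|z_{(t)}\|\le1/2$.

\smallskip
\emph{Case (a).} Given $(u_0,\mathbf u,\zeta')$, let $\mathbb Q_i$ be the law of $y$ when $I=i$, and let $\mathbb Q$ be its law when $\zeta=\mu+\zeta'$. By the chain rule,
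\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_i)=\frac{s^2}2\,\E_{\mathbb Q}\sum_{t=1}^n\ip{z_{(t)}}{u_i}^2 .
\]
The operator norm of a standard Gaussian $k\times N'$ matrix has mean at most $\sqrt k+\sqrt{N'}$ \cite[Section 7.3]{vershynin}, and variance at most one by the Gaussian Poincar\'e inequality. As $N'\le k$, we get $\E\|\sum_{i\ge1}u_iu_i^\top\|\le5k$. Therefore
\[
\frac1{N'}\sum_{i\ge1}\E\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_i)\le\frac{5s^2nk}{8N'}=\frac{40n\varepsilon^2}{N'}\le\frac1{32}.
\]
Neither $\mathbb Q$ nor the agent's rule depends on $u_0$, so $\E\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_0)\le s^2n/8\le1/32$. By Pinsker's and Jensen's inequalities, each of the two laws is within $1/8$ of the law generated by $\mathbb Q$. This proves the claim in case (a).

\smallskip
\emph{Case (b).} Let $\gamma=\mathcal N(0,P)$, and let $\Prob^\circ$ and $\E^\circ$ refer to $I=0$. Given $\mathbf u$, let $f_y(u)$ be the density of $y$ when $\zeta=\mu+su+\zeta'$ and $\zeta'$ is integrated out. Once $\mathbf u$ and $y$ are fixed, so are all the $z_{(t)}$. The integral over $\zeta'$ is then Gaussian, and $\log f_y$ is a polynomial of degree at most two on $E$.

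Put $\phi_y=f_y/\int f_y\,d\gamma$. Under $\Prob^\circ$, this is the density with respect to $\gamma$ of $u_0$ given $(\mathbf u,y)$. The likelihood ratio of the planted law to the unplanted law is
\[
\mathcal L=\frac1{N'}\sum_{i\ge1}\phi_y(u_i).
\]
The function $\phi_y$ depends on $\mathbf u$, so we need a uniform law of large numbers. Let $\Delta$ be the largest difference between $\gamma$ and the empirical measure of $\mathbf u$ on a set $\{\pi>0\}$, where $\pi$ is a polynomial of degree at most two on $E$. These sets have VC dimension at most $(k+1)^2$. For a class of VC dimension $v$, the expected largest difference is at most $C\sqrt{v/N'}$ \cite[Section 8.3]{vershynin}. Hence $\E\Delta\le Ck/\sqrt{N'}$.

Let $\omega=(N')^{1/8}$. Writing $\min\{\phi_y,\omega\}=\int_0^\omega\one\{\phi_y>x\}\,dx$, we obtain
\[
\mathcal L\ge\int\min\{\phi_y,\omega\}\,d\gamma-\omega\Delta\ge\Prob^\circ\big(\phi_y(u_0)\le\omega\mid\mathbf u,y\big)-\omega\Delta .
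\]
The total variation distance is therefore
\begin{equation}\label{eq:tv}
\E^\circ(1-\mathcal L)_+\le\Prob^\circ(\phi_y(u_0)>\omega)+\omega\,\E\Delta .
\end{equation}
The last term is at most $Ck^{-1/2}$, because $N'\ge k^4$.

For the first term, $\E^\circ\log\phi_y(u_0)$ is the mutual information between $u_0$ and $y$ given $\mathbf u$. It can only increase if we also condition on the independent vector $\zeta'$. Given $\zeta'$, the posterior of $u_0$ is Gaussian at all times, with covariance at most $P$. So each observation contributes at most $\frac12\log(1+s^2/4)$, and
\[
\E^\circ\log\phi_y(u_0)\le s^2n/8=8n\varepsilon^2/k\le8c_1\log N' .
\]
The negative part of $\log\phi_y(u_0)$ has mean at most $1$, since $x\log(1/x)\le1$. By Markov's inequality,
\[
\Prob^\circ(\phi_y(u_0)>\omega)\le\frac{8c_1\log N'+1}{\log\omega}=\frac1{20}+\frac8{\log N'} .
\]
Thus \eqref{eq:tv} is at most $1/4$ for large $k$, which proves the claim in case (b).

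\head{Step 7: The trade-off.} Take an algorithm with $\Reg\le B$ on every instance. Let $A_j$ be the event that it plays safe arms in at least half of the rounds of stage $j$. Let $\pi_j$ be the probability of $A_j$ given that the coin of stage $j$ shows $0$. This coin is independent of the parameters, the earlier record and the active level. By Step 6, the probability of $A_j$ given that the coin shows $1$ is at least $\pi_j-1/4$.

The expected number of earlier plantings is at most $qJ$, and the active level is uniform. So that level has already been planted $m$ times with probability at most $qJ/(Mm)\le\delta$.

Suppose the coin shows $1$. By Step 5, with probability at least $\pi_j-1/4-3\delta$, the events $A_j$ and $\Omega$ occur and some risky arm is feasible. The regret in the stage is then at least $n/4$.

Suppose the coin shows $0$. With probability at least $1-\pi_j-2\delta$, the events $A_j^c$ and $\Omega$ occur and all risky arms have excess at least $\varepsilon/2$. The violation in the stage is then at least $n\varepsilon/4$.

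Let $\bar\pi$ be the average of the $\pi_j$. Every term of the regret and of the violation is nonnegative, and the instances in $\Omega$ are admissible. Summing over stages gives
\[
B\ge\frac{qnJ}4\Big(\bar\pi-\frac25\Big),\qquad
\sup_{\text{instances}}\Viol\ge(1-q)\,\frac{nJ\varepsilon}4\Big(\frac9{10}-\bar\pi\Big).
\]
Since $nJ\ge T/2$ and $q=80B/T$, the first inequality forces $\bar\pi\le1/2$. The second then gives $\sup\Viol\ge\varepsilon T/40$. Finally,
\[
\varepsilon T=c\sqrt{\bar dT}\,(\bar d/m)^{1/2}\ge c\,\Psi(M\kappa'/q).
\]
By Step 2, $M\kappa'/q\ge c\min\{(H-h_0+1)\kappa(N_{h_0})T/B,\ d^2\}$, and the theorem follows.
\end{proof}

\head{Implication.} Let $T\ge d^2$. Even with two actions and one constraint, every algorithm with worst-case regret at most $c_0T/d^2$ has worst-case violation $\Omega(d\sqrt T)$. For fixed $d$ and large $T$, this covers every algorithm with sublinear regret. The violation of HC-UCB is therefore optimal among these algorithms up to a factor $O(L)$. It is larger by a factor $\sqrt d$ than the regret of the unconstrained two-action problem.

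On the other hand, no algorithm has both the regret bound and the zero-violation guarantee stated in \cite[Theorems 1 and 2]{baheri}. The argument given there infers that a cost is below its threshold from the fact that its lower confidence bound is.

\medskip
Call a hierarchy \emph{regular} if all levels have the same number $K\ge2$ of actions, or if $N_1=N$. The second case is the ordinary $N$-armed linear contextual bandit with $H$ constraints.

\begin{theorem}\label{thm:frontier}
\textbf{(The Regret--Violation Frontier):} For every regular hierarchy and all $d$ and $T$, the following hold.
\begin{enumerate}
\item If $CL\,\Psi(\kappa)\le B\le c_0T$, then
\[
cL^{-1/4}\,\Psi(H\kappa T/B)\le\mathcal V(B)\le CL\,\Psi(H\kappa T/B).
\]
\item With $\Phi=\min\{\bar d\sqrt T,\ (H\kappa\,\bar d^{\,2}T^3)^{1/5}\}$,
\[
cL^{-1/4}\,\Phi\le\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max\{\Reg,\Viol\}\le CL\,\Phi .
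\]
\end{enumerate}
\end{theorem}

\begin{proof}
We choose the level in Theorem~\ref{thm:lower} and the parameter in Theorem~\ref{thm:upper}.

\head{Step 1: Choice of level.} We claim that some $h_0$ with $N_{h_0}\ge2$ has $(H-h_0+1)\kappa(N_{h_0})\ge H\kappa/(4L)$. If $N_1=N$, take $h_0=1$. If $N=K^H\ge d^2$, take $h_0=\lceil H/2\rceil$. Then $N_{h_0}\ge\sqrt N\ge d$, so $\kappa(N_{h_0})\ge\kappa/2$. If $N=K^H<d^2$, then $H\le2\log_2d\le3L$, and $h_0=H$ works. Theorem~\ref{thm:lower} now gives the lower bound of part 1 for all $0<B\le c_0T$.

\head{Step 2: Choice of $q$.} For the upper bound of part 1, take $q=B/(48T)$. For part 2, take $q=\Phi/T\le1$. Then $\Psi(\kappa)\le\Psi(H\kappa/q)\le\Phi$, so both bounds in Theorem~\ref{thm:upper} are at most $CL\Phi$.

\head{Step 3: The lower bound of part 2.} Suppose an algorithm has regret and violation at most $B$ on every instance. If $B>c_0T$, then $B\ge c_0\Phi$. Otherwise Step 1 gives $B\ge cL^{-1/4}\Psi(H\kappa T/B)$. So either $B\ge cL^{-1/4}\bar d\sqrt T$ or $B^5\ge cL^{-1}H\kappa\,\bar d^{\,2}T^3$. In both cases $B\ge cL^{-1/4}\Phi$.
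\end{proof}

\head{Remarks:}

\noindent 1) For long horizons, the range of $B$ in part 1 starts within a factor $O(L)$ of the smallest attainable regret, by the unconstrained lower bound of \cite{jin}.

\noindent 2) For a hierarchy that is not regular, Theorems~\ref{thm:upper} and~\ref{thm:lower} still apply. They differ by at most a further factor $H^{1/4}$.

\head{Implication.} Up to logarithms, an optimal pair $(B,V)$ with $V$ below $\bar d\sqrt T$ satisfies
\[
B\,V^4\asymp H\kappa\,\bar d^{\,2}\,T^3 .
\]
Halving the violation thus costs sixteen times the regret. With two actions and one constraint, the minimax rate is $T^{4/5}$ for $T\le d^2$, then $d^{2/5}T^{3/5}$ for $d^2\le T\le d^6$, and $d\sqrt T$ afterwards. For a binary hierarchy with $H\ge\log_2d$ and $T\ge d^2$, the frontier is
\[
\min\big\{d^{3/4}\sqrt{HT}\,(T/B)^{1/4},\ d\sqrt T\big\}.
\]
From depth about $\sqrt d$ onwards, even a regret budget of $c_0T$ does not reduce the violation below order $d\sqrt T$.

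\section{Conclusions}

We determined the regret--violation frontier of hierarchical constrained bandits with history-dependent contexts, up to logarithmic factors. The rate $\sqrt{dT}$ for finitely many actions does not survive the addition of a single unknown constraint. As the horizon grows, the $d\sqrt T$ violation of HC-UCB is the best that a no-regret algorithm can guarantee. When the regret budget exceeds about $H\kappa T/\bar d^{\,2}$, smaller violation becomes possible, and underwriting attains the optimal amount.

The results have three limits. First, U-UCB keeps a countable pool of forecasters, so it establishes the statistical rate but is not computationally efficient. Second, the lower bound uses contexts that react to past observations, and it does not determine the frontier for contexts fixed in advance. Third, it relies on regret being counted without cancellation, and the trade-off may be milder if reward earned by infeasible actions is credited to the agent.

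\end{document}
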